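# On the Boundary Regularity of Stochastic Interpolation Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian base and a strongly log-concave target, the stochastic interpolation flow map obeys the same Lipschitz bound as the optimal transport map. We ask how regular it is when both endpoints are uniform measures on convex bodies. We show that it always matches boundary points having a common outer normal. From the ball in $\mathbb R^d$ to a smooth, positively curved body, it is Hölder continuous with exponent $2/(d+3)$, and this exponent is optimal for every target other than a ball. The optimal transport map between the same measures is smooth up to the boundary. In dimensions two and three, the same exponent is optimal for every non-homothetic pair of smooth, positively curved bodies. Between polytopes, the flow map extends to a homeomorphism exactly when the normal fans agree.

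## 1 Introduction

A dynamical sampler draws a particle from a base distribution and moves it along a velocity field until it has the target law. *Stochastic interpolation* [1], also called flow matching [14] or rectified flow [15], supplies such a field for an arbitrary pair of distributions.

**Definition 1.** Let $X_0\sim\mu_0$ and $X_1\sim\mu_1$ be independent. Let $\alpha,\beta\in C^2([0,1])$ be positive on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. The interpolant $X_t=\alpha_tX_0+\beta_tX_1$ has law $\mu_t$ and velocity
$$v_t(z)=\mathbb E[\dot\alpha_tX_0+\dot\beta_tX_1\mid X_t=z].$$
The *flow map* $T$ sends $z_0$ to $z_1$ along solutions of $\dot z_t=v_t(z_t)$.

The pair $(\mu_t,v_t)$ solves the continuity equation, so $T$ transports $\mu_0$ to $\mu_1$ when the flow is well posed. Daniels compared the regularity of $T$ with that of optimal transport.

**Proposition 2 (Daniels [7]).** *If $\mu_0=\mathcal N(0,I_d)$ and $\mu_1=e^{-V}$ with $\nabla^2V\succcurlyeq\kappa I_d$, $\kappa>0$, then $T$ is $\kappa^{-1/2}$-Lipschitz.*

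This is the constant in Caffarelli's contraction theorem [5]. Daniels also proposes the flow as a source of Lipschitz maps between two non-Gaussian log-concave measures, and studies it under two-sided bounds on their log-Hessians.

Such bounds exclude the most basic log-concave measures, the uniform measures on convex bodies. **How regular is the flow map between two convex bodies?** From now on, $\mu_i$ is uniform on a convex body $K_i\subset\mathbb R^d$ with support function $h_i$. We call a body *smooth* if its boundary is $C^\infty$ with positive Gauss curvature. For optimal transport the answer is classical.

**Proposition 3 (Caffarelli [4], Urbas [21]).** *The optimal transport map from $\mu_0$ to $\mu_1$ extends to a bi-Hölder homeomorphism $K_0\to K_1$. If the bodies are smooth, it is $C^\infty$ up to the boundary.*

Stochastic interpolation behaves very differently. We state the result first for a round base.

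**Theorem 4.** *Let $d\ge2$, let $K_0$ be the unit ball, and let $K_1$ be smooth. For any coefficients $(\alpha_t,\beta_t)$:*

1. *$T$ extends to a homeomorphism $K_0\to K_1$. It sends each unit vector $n$ to the point of $\partial K_1$ with outer normal $n$.*
2. *$T$ is Hölder continuous with exponent $\frac2{d+3}$, and $T\in W^{1,p}$ for $1\le p<\frac{d+3}{d+1}$.*
3. *Unless $K_1$ is a ball, $T$ is not Hölder continuous with any larger exponent, and $T\notin W^{1,(d+3)/(d+1)}$.*

For example, the flow map from a disc to a non-circular ellipse has Hölder exponent exactly $2/5$, although the optimal transport map is affine. So is the flow map between the corresponding Gaussians [7]. In every dimension, part 3 gives $\int\|DT\|^2d\mu_0=\infty$, so even a mean-square Lipschitz bound fails. Section 4 treats other bases and non-smooth bodies.

We will use some invariances of $T$. If $z_t$ is a trajectory for the coefficients $(1-t,t)$, then $(\alpha_t+\beta_t)z_{\beta_t/(\alpha_t+\beta_t)}$ is one for $(\alpha_t,\beta_t)$. Hence $T$ does not depend on the coefficients, and we fix $X_t=(1-t)X_0+tX_1$. The same formula shows that $T$ is equivariant under positive dilations of either body. It is also equivariant under translations of either body and under a common invertible linear map. Exchanging the bodies inverts $T$. If $K_0=K_1$, then $v_{1-t}=-v_t$ and $T$ is the identity. Between homothetic bodies, $T$ is therefore a homothety.

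The proof starts from a geometric description of the velocity.

**Definition 5.** Let $K_t=(1-t)K_0+tK_1$, with support function $h_t=(1-t)h_0+th_1$. For $0<t<1$ and $z\in K_t$, the *lens* at $z$ is
$$P_t(z)=\{w:\ z-tw\in K_0,\ \ z+(1-t)w\in K_1\}.$$

Given $X_t=z$, the vector $X_1-X_0$ is uniform on $P_t(z)$. Thus $v_t(z)$ is the centroid of the lens.

The exponent arises as follows. At depth $r$ below $\partial K_t$, the lens has volume of order $r^{(d+1)/2}$. To conserve mass, a boundary layer of $K_0$ of thickness $\delta$ must swell to thickness $\delta^{2/(d+3)}$. The flow shears the swollen layer and then compresses it back to thickness of order $\delta$. We compute the net shear, and then show by a maximum principle that it vanishes only for a ball.

## 2 Related Work

### 2.1 Regularity of flow maps

With a Gaussian base, $T$ is the heat flow map of Kim and Milman [13]. Lipschitz estimates are known for many targets, including uniform measures on convex bodies; see [10, 17, 20]. These estimates rely on a Gaussian component in the interpolant. Sampling guarantees for non-Gaussian bases are studied in [24].

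The closest work on bounded endpoints is that of Mena, Kuchibhotla and Wasserman [16]. They consider, among other cases, two densities on a common convex domain, and prove that the flow is well posed from interior points. The well-posedness statement in Proposition 6 is a variant of theirs. To our knowledge, neither the boundary values nor the optimal regularity of $T$ between different bodies has been determined before.

### 2.2 Transport between convex bodies

The boundary theory of optimal transport now goes well beyond Proposition 3; see [6] for recent results on non-smooth domains. Alesker, Dar and Milman [3] composed two Brenier maps to obtain a different map between convex bodies, which is also adapted to Minkowski addition. Volume asymptotics for thin lenses are classical in the study of convolution bodies [18]. We need the first-order displacement of their centroids, uniformly up to $t=0$ and $t=1$. For standard facts of convex geometry we refer to [19].

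### 2.3 Sphere theorems

The vanishing of the shear is a system of third-order equations on the two boundaries. We analyze it by adapting two known methods. One is the maximum principle for the largest principal curvature, used for Weingarten hypersurfaces (compare [8]). The other is Hopf's quadratic differential [11], in the form that requires only a Cauchy–Riemann inequality [2, 9].

## 3 Proof of Theorem 4

The assumption that $K_0$ is a ball enters only at the end of Section 3.4. Place both centroids at the origin, and fix $\rho>0$ and $L\ge1$ with $B_\rho\subset K_i\subset B_L$. The positive constants $c,C$ depend only on the bodies, and $a\asymp b$ means $cb\le a\le Cb$.

### 3.1 The flow matches normals

**Proposition 6.** *For arbitrary convex bodies in $\mathbb R^d$, $d\ge1$, the map $T$ is a locally bi-Lipschitz homeomorphism between their interiors, and $T_\#\mu_0=\mu_1$. For each $x\in\operatorname{int}K_0$ there is a unit vector $p$ such that*
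$$\big(h_0(p)-\langle p,x\rangle\big)+\big(h_1(p)-\langle p,T(x)\rangle\big)\le C\operatorname{dist}(x,\partial K_0)^c.\tag{1}$$

*Proof.* Write $r=\operatorname{dist}(z,\partial K_t)=\min_{|p|=1}(h_t(p)-\langle p,z\rangle)$. If $r\ge2Lt$, comparison of support functions gives $z-tK_1\subset(1-t)K_0$. The conditional law of $X_1$ is then $\mu_1$, which has mean zero. Together with the symmetric statement, this gives
$$v_t(z)=-\frac z{1-t}\quad\text{if }r\ge2Lt,\qquad v_t(z)=\frac zt\quad\text{if }r\ge2L(1-t).\tag{2}$$
By (2) and Lemma 13 in the appendix, $v$ is locally Lipschitz on $\{0\le t\le1,\ z\in\operatorname{int}K_t\}$. It is bounded by $2L$. We must show that trajectories do not reach the boundary.

Along a trajectory, put $g_p(t)=h_t(p)-\langle p,z_t\rangle$ and
$$a_i=h_i(p)-\langle p,\mathbb E[X_i\mid X_t=z_t]\rangle\ge0.$$
Then $g_p=(1-t)a_0+ta_1$ and $\dot g_p=a_1-a_0$, so
$$\frac d{dt}\frac{g_p}{t}=-\frac{a_0}{t^2},\qquad\frac d{dt}\frac{g_p}{1-t}=\frac{a_1}{(1-t)^2}.\tag{3}$$
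Thus $r/t$ is nonincreasing and $r/(1-t)$ is nondecreasing. Every interior trajectory therefore exists on all of $(0,1)$.

For $t\le\frac12$, let $e=\min(r,t)/(2L)$. Comparing support functions again, we can write $z=y_0+y_1$ with $y_0\in(1-t-e)K_0$ and $y_1\in(t-e)K_1$. For $|\zeta|\le e\rho$ we have $y_0+\zeta\in(1-t)K_0$ and $y_1-\zeta\in tK_1$. So $X_0$ is conditionally uniform on a convex subset of $K_0$ containing a ball of radius $e\rho$. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ times the corresponding width. Hence $a_0\ge c\min(r,t)$ for every $p$.

By (3), the function $q=r/t$ satisfies
$$t\dot q\le-c\min(q,1)\quad\text{a.e. on }(0,\tfrac12].$$
Integrating backwards from $t=\frac12$ shows that $q\ge2L$ on an interval $(0,t_*]$ with $t_*\ge c\,r(\frac12)^C$. On this interval (2) gives $z_t=(1-t)x$, where $x-\frac{t_*}{1-t_*}K_1\subset K_0$. Consequently
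$$\operatorname{dist}(x,\partial K_0)\ge\rho t_*\ge c\,r(\tfrac12)^C.\tag{4}$$
The same argument applies at $t=1$. The flow is thus defined in both directions on $[0,1]$ and is locally bi-Lipschitz. Testing the continuity equation against compactly supported functions carried by the flow gives $T_\#\mu_0=\mu_1$.

Finally, choose $p$ with $g_p(\frac12)=r(\frac12)$. By (3), both $g_p(0)$ and $g_p(1)$ are at most $2r(\frac12)$. Now (4) gives (1). ∎

### 3.2 The velocity near the boundary

For the rest of Section 3, both bodies are smooth and $d\ge2$. Set
$$\theta=\frac1{d+3},\qquad\sigma=t(1-t),\qquad\tau=\log\frac t{1-t}.$$
A prime denotes $d/d\tau=\sigma\,d/dt$. Note that $(d-1)\theta=1-4\theta$.

For a unit vector $n$, let $x_i(n)=\nabla h_i(n)$ be the point of $\partial K_i$ with outer normal $n$. Near this point, $K_i$ has the form
$$\{x_i(n)+y-bn:\ y\in n^\perp,\ b\ge\varphi_i(y)\},\qquad\varphi_i(y)=\tfrac12S_i[y,y]+\tfrac16\Gamma_i[y,y,y]+O(|y|^4).$$
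Here $S_i\succ0$ is the second fundamental form of $\partial K_i$, and $\Gamma_i$ is its covariant derivative. Define
$$Q_t=tS_0+(1-t)S_1,\qquad H_t=\nabla^2h_t|_{n^\perp}=(1-t)S_0^{-1}+tS_1^{-1}=S_0^{-1}Q_tS_1^{-1}.$$
For a symmetric $3$-tensor $\Gamma$ and a matrix $M$, let $\Gamma:M$ be the vector with entries $\sum_{j,k}\Gamma_{ijk}M_{jk}$.

Fix $r_0>0$ smaller than half of every radius of curvature of both bodies. The points of $K_t$ at depth $r\le r_0$ have coordinates
$$z=\nabla h_t(n)-rn,$$
which are bi-Lipschitz uniformly in $t$. We use the rescaled depth $u=r/\sigma$ and work on the compact set
$$\mathcal D=\{(t,n,u):\ 0\le t\le1,\ |n|=1,\ 0\le u\le7L,\ \sigma u\le r_0\}.$$

**Lemma 7.** *In these coordinates the flow is*
$$n'=\sigma u\,N(t,n,u),\qquad(\log u)'=G(t,n,u),\tag{5}$$
*where $N$ and $G$ are Lipschitz on $\mathcal D$ and smooth near $\{u=0\}$. Moreover $G(0,n,u)<0<G(1,n,u)$, and*
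$$G(t,n,0)=-\theta\,\partial_\tau\log(\sigma^2\det Q_t),\tag{6}$$
$$N(t,n,0)=\theta\,H_t^{-1}Q_t^{-1}\big[(t^2\Gamma_0-(1-t)^2\Gamma_1):Q_t^{-1}\big].\tag{7}$$

*Proof.* The translated lens $\Omega=P_t(z)-(x_1-x_0)$ consists of the $w$ satisfying
$$x_0-t\big(w+(1-t)un\big)\in K_0,\qquad x_1+(1-t)(w-tun)\in K_1.\tag{8}$$
Write its centroid as $\bar y-\bar bn$ with $\bar y\perp n$. Since $\dot z=x_1-x_0+(H_t-r)\dot n-\dot rn$, we obtain (5) with
$$N=(H_t-\sigma u)^{-1}\,\bar y/u,\qquad G=\bar b/u-(1-2t).$$

*Positive $u$.* Express (8) through the convex functions $\|\cdot\|_{K_i}-1$, where $\|\cdot\|_{K_i}$ is the gauge. Divide the two constraints by $t$ and $1-t$ respectively. The resulting functions are convex in $w$ and extend in a locally Lipschitz way to $t\in[0,1]$.

At $t=0$ the first constraint becomes $\langle w,n\rangle\ge-u$, so $\Omega$ is a cap of $K_1-x_1$. At $t=1$ the second becomes $\langle w,n\rangle\le u$, so $\Omega$ is a cap of $x_0-K_0$. Lemma 13 now shows that $N$ and $G$ are locally Lipschitz wherever $u>0$. Also $\bar b<u$ at $t=0$ and $\bar b>-u$ at $t=1$. This gives the signs of $G$ for $u>0$.

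*Small $u$.* The functions
$$\psi_0(y)=\frac{\varphi_0(-ty)}t,\qquad\psi_1(y)=\frac{\varphi_1((1-t)y)}{1-t}$$
are smooth up to $t=0$ and $t=1$. Their sum $\psi$ has a nondegenerate minimum at $0$, with
$$D^2\psi(0)=Q_t,\qquad D^3\psi(0)=-t^2\Gamma_0+(1-t)^2\Gamma_1.$$
For $w=y-bn$ in a fixed neighborhood of zero, (8) reads
$$\psi_1(y)-tu\le b\le(1-t)u-\psi_0(y).$$
This set lies within $O(\sqrt u)$ of zero, so by convexity it is all of $\Omega$. Let $\mathbb E$ denote the average in $y$ with weight $(u-\psi)_+$. Then
$$\bar y=\mathbb E\,y,\qquad\bar b=\tfrac12(1-2t)u+\tfrac12\mathbb E[\psi_1-\psi_0].$$

For smooth $f$, the Morse lemma with parameters gives
$$\int f(y)(u-\psi(y))_+\,dy=u^{(d+1)/2}\int\tilde f(\sqrt u\,\xi)(1-|\xi|^2)_+\,d\xi,$$
where $\tilde f$ is smooth and depends smoothly on $(t,n)$. The last integral is smooth and even in $\sqrt u$, hence smooth in $u\ge0$ [23]. Therefore $\bar y$ and $\bar b$ are smooth and vanish at $u=0$, so $N$ and $G$ are smooth there.

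The density proportional to $(1-|\xi|^2)_+$ on $\mathbb R^{d-1}$ has covariance $\theta I$. Hence
$$\mathbb E[yy^T]=2\theta u\,Q_t^{-1}+o(u).$$
Since $\int\nabla(u-\psi)_+^2\,dy=0$, we also have $\mathbb E\nabla\psi=0$. Expanding $\nabla\psi$ yields
$$Q_t\bar y+\theta u\,D^3\psi(0):Q_t^{-1}=o(u),$$
which is (7). With $a=\operatorname{tr}(tS_0Q_t^{-1})$, the formula for $\bar b$ gives
$$G(t,n,0)=-\tfrac12(1-2t)+\tfrac\theta2(d-1-2a)=-2\theta(1-2t)-\theta\big(a-(d-1)t\big).$$
This is (6), because $\partial_\tau\log\sigma=1-2t$ and $\partial_\tau\log\det Q_t=a-(d-1)t$. In particular, $G(0,n,0)=-2\theta$ and $G(1,n,0)=2\theta$. ∎

### 3.3 The accumulated shear

Define a smooth tangent vector field on the unit sphere by
$$\Xi(n)=\theta\int_0^1(\sigma^2\det Q_t)^{-\theta}\,Q_t^{-1}S_0Q_t^{-1}\big[(t^2\Gamma_0-(1-t)^2\Gamma_1):Q_t^{-1}\big]\,dt.\tag{9}$$

**Proposition 8.** *Let $x=x_0(n_0)-\delta n_0$, with $\delta>0$ small. Then*
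$$\limsup_{x^*\to x}\frac{|T(x^*)-T(x)|}{|x^*-x|}\le C\delta^{2\theta-1}.\tag{10}$$
*Moreover, there is $\varepsilon=\varepsilon(n_0,\delta)\asymp\delta^{2\theta}$ such that, as $\delta\to0$,*
$$T(x)=x_1(n_0)+\varepsilon\,\Xi(n_0)+o(\delta^{2\theta}).\tag{11}$$

*Proof. Step 1: the depth.* By (2), $z_t=(1-t)x$ up to time $t_-=\delta/(4L)$. At that time $(1-t)\delta\le r\le(1-t)\delta+tL$, so
$$4L\le u(t_-)\le6L,\qquad n(t_-)=n_0+O(\delta).$$

Choose $t_0\in(0,\frac12)$ with $7Lt_0<r_0$, such that $G\le-c$ for $t\le t_0$ and $G\ge c$ for $t\ge1-t_0$. Up to time $t_0$, the depth $u$ decreases exponentially in $\tau$. It stays $O(\delta^c)$ on $[t_0,1-t_0]$, because $G$ is bounded. It then increases exponentially until it equals $6L$, at a time $t_+$. For small $\delta$, the trajectory therefore stays in $\mathcal D$ on $[t_-,t_+]$, and over this interval
$$\int(\sigma+u)\,d\tau\le C.\tag{12}$$

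Set $\varepsilon(t)=u\,(\sigma^2\det Q_t(n))^\theta$. By (5), (6) and the Lipschitz property of $G$, we have $(\log\varepsilon)'=O(u)$. By (12), $\varepsilon(t)\asymp\varepsilon(t_-)\asymp\delta^{2\theta}$. Consequently
$$u\asymp(\delta/\sigma)^{2\theta},\qquad1-t_+\asymp\delta,\qquad\int\sigma u\,d\tau=\int_{t_-}^{t_+}u\,dt\le C\delta^{2\theta}.\tag{13}$$
At time $t_+$ we have $r/(1-t)\ge3L$, and this ratio is nondecreasing. So (2) gives
$$T(x)=z_{t_+}/t_+=x_1(n(t_+))+O(\delta).$$

*Step 2: the normal.* By (5) and (13), $n(t)=n_0+O(\delta^{2\theta})$ on $[t_-,t_+]$. Put $\varepsilon=\varepsilon(\frac12)$. As $\delta\to0$, we have $u\to0$ locally uniformly on $(0,1)$, and hence $\varepsilon(t)/\varepsilon\to1$. Dominated convergence, with majorant $C\sigma^{-2\theta}$, gives
$$\frac{n(t_+)-n(t_-)}\varepsilon=\int_{t_-}^{t_+}\frac u\varepsilon\,N\,dt\longrightarrow\int_0^1(\sigma^2\det Q_t)^{-\theta}N(t,n_0,0)\,dt.$$
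The derivative of $n\mapsto x_1(n)$ is $S_1^{-1}$, and $S_1^{-1}H_t^{-1}=Q_t^{-1}S_0$. With (7), this proves (11).

*Step 3: nearby trajectories.* Let $(n^*,u^*)$ be the trajectory of $x^*$, and keep the same times $t_\pm$. If $x^*$ is close enough to $x$, this trajectory stays in $\mathcal D$ with $u^*/u\in[\frac12,2]$ on $[t_-,t_+]$, and (2) applies to it outside that interval. Put
$$\Delta=|n-n^*|+|\log(u/u^*)|.$$

The Lipschitz constant of $G$ in $n$ is at most $C(\sigma+u)$. For $u$ bounded below, this follows from Lemma 7. For small $u$, it holds because $\nabla_nG$ is smooth and vanishes at $(t,u)=(0,0)$ and $(1,0)$. Thus (5) gives
$$|\Delta'|\le C(\sigma+u)\Delta,\qquad|(n-n^*)'|\le C\sigma u\,\Delta.$$
At time $t_-$ we have $|n-n^*|\le C|x-x^*|$ and $\Delta\le C|x-x^*|/\delta$. By Grönwall's lemma and (12), the second bound persists up to $t_+$. Using (13), at time $t_+$ we get
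$$|n-n^*|\le C\delta^{2\theta-1}|x-x^*|,\qquad|r-r^*|\le C\delta\Delta\le C|x-x^*|.$$
Since $T(x)-T(x^*)=(z_{t_+}-z^*_{t_+})/t_+$, this proves (10). ∎

*Proof of Theorem 4, parts 1 and 2.* By (10) and Proposition 6, the pointwise Lipschitz constant of $T$ is at most $C\operatorname{dist}(x,\partial K_0)^{2\theta-1}$ throughout the interior. This function is in $L^p$ for $p<1/(1-2\theta)=\frac{d+3}{d+1}$.

If $\ell=|x-x^*|\le1$, integrate the bound along the polygonal path through $x$, $(1-\ell)x$, $(1-\ell)x^*$ and $x^*$. Points of $(1-s)K_0$ have depth at least $\rho s$, so $|T(x)-T(x^*)|\le C\ell^{2\theta}$. The same argument applies to $T^{-1}$, so $T$ extends to a homeomorphism. By (11), $T(x_0(n))=x_1(n)$. ∎

### 3.4 Rigidity

If $T$ is Hölder with an exponent larger than $2\theta$, then (11) forces $\Xi\equiv0$. The same holds if $T\in W^{1,p}$ with $p=\frac{d+3}{d+1}$. Indeed, by Fubini's theorem and Hölder's inequality, the increment of $T$ along almost every inner normal is then $o(\delta^{1-1/p})=o(\delta^{2\theta})$. It remains to understand the equation $\Xi\equiv0$.

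**Lemma 9.** *Let $\lambda=\frac1{d-1}\operatorname{tr}(S_0^{-1}S_1)$, a function on the unit sphere. If $\Xi\equiv0$, then*
$$|\nabla\lambda|\le C\,|S_1-\lambda S_0|.\tag{14}$$

*Proof.* Write $\approx$ for equality up to $O(|S_1-\lambda S_0|)$. In (9), replace $S_1$ by $\lambda S_0$, so that $Q_t$ becomes $(t+(1-t)\lambda)S_0$. The scalar factor appears to the power $-3-(d-1)\theta=-(4-4\theta)$. Apply the identity
$$\int_0^1\frac{t^{a-1}(1-t)^{b-1}}{(t+(1-t)\lambda)^{a+b}}\,dt=\mathrm B(a,b)\,\lambda^{-b}$$
with $\{a,b\}=\{3-2\theta,1-2\theta\}$, in both orders. The result is
$$\Xi\approx\theta\,\mathrm B(3-2\theta,1-2\theta)\,\lambda^{2\theta-1}(\det S_0)^{-\theta}\,S_0^{-1}\big[(\Gamma_0-\lambda^{-2}\Gamma_1):S_0^{-1}\big].$$
The Gauss map of $\partial K_i$ has derivative $S_i$. On the sphere, therefore, $\nabla\log\det S_i=S_i^{-1}[\Gamma_i:S_i^{-1}]$. It follows that
$$S_0^{-1}\big[(\Gamma_0-\lambda^{-2}\Gamma_1):S_0^{-1}\big]\approx-\nabla\log\det(S_0^{-1}S_1)\approx-\frac{d-1}\lambda\nabla\lambda.$$
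The scalar prefactors are bounded away from zero, and (14) follows. ∎

*Proof of Theorem 4, part 3.* Let $K_0$ be the unit ball, so that $S_0=I$ and $\Gamma_0=0$, and suppose that $\Xi\equiv0$. We show that $K_1$ is a ball.

Work on $\partial K_1$ with its Levi-Civita connection, and write $S=S_1$ and $F_t=(\det Q_t)^{-\theta}$. Since $\Gamma_1=\nabla S$, the equation $\Xi\equiv0$ becomes
$$\int_0^1\sigma^{-2\theta}(1-t)\,Q_t^{-2}\,\nabla F_t\,dt=0\quad\text{on }\partial K_1.\tag{15}$$

Choose a point and a unit tangent vector $e_1$ maximizing $S[e_1,e_1]$ over the unit tangent bundle. Complete $e_1$ to an orthonormal eigenbasis, with eigenvalues $\kappa_1\ge\kappa_i>0$. At this point,
$$\nabla_iS_{11}=0,\qquad\nabla_i\nabla_iS_{11}\le0\qquad\text{for all }i.$$
The Codazzi equations give $(\nabla_1S)e_1=0$. Since $e_1$ is an eigenvector of $Q_t$, also $(\nabla_1Q_t^{-2})e_1=0$. Differentiating (15) along $e_1$ and pairing with $e_1$ therefore gives
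$$\int_0^1\sigma^{-2\theta}(1-t)\,\frac{\nabla_1\nabla_1F_t}{(t+(1-t)\kappa_1)^2}\,dt=0.\tag{16}$$

The Gauss, Codazzi and Ricci identities give the usual commutation formula
$$\nabla_1\nabla_1S_{ii}=\nabla_i\nabla_iS_{11}-\kappa_1\kappa_i(\kappa_1-\kappa_i).$$
The function $Q\mapsto(\det Q)^{-\theta}$ is convex on positive definite matrices. Hence
$$\nabla_1\nabla_1F_t\ \ge\ -\theta(1-t)F_t\sum_i\frac{\nabla_1\nabla_1S_{ii}}{t+(1-t)\kappa_i}\ \ge\ \theta(1-t)F_t\sum_i\frac{\kappa_1\kappa_i(\kappa_1-\kappa_i)}{t+(1-t)\kappa_i}.$$
Every term on the right is nonnegative. By (16), all the $\kappa_i$ equal $\kappa_1$ at the chosen point.

Now regard $\kappa_1$ as a constant and put $f=\kappa_1-\lambda$. Everywhere, $\kappa_1I-S$ is positive semidefinite with trace $(d-1)f$. Thus $f\ge0$ and $|S-\lambda I|\le Cf$, and Lemma 9 gives $|\nabla f|\le Cf$. Since $f$ vanishes at one point, Grönwall's lemma shows that it vanishes identically. Hence $S\equiv\kappa_1I$ and $K_1$ is a ball. ∎

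## 4 General Endpoints

We first replace the ball by another smooth body.

**Theorem 10.** *Let $K_0,K_1$ be smooth and $d\ge2$. Then $T$ extends to a homeomorphism with $T(x_0(n))=x_1(n)$, and part 2 of Theorem 4 holds. Both exponents are optimal, in the sense of part 3, in each of the following cases:*

- *(a) the bodies are not homothetic and one of them is an ellipsoid;*
- *(b) the bodies are not homothetic and $d\in\{2,3\}$;*
- *(c) $K_1$ belongs to a certain $C^3$-open and dense set of smooth bodies, depending on $K_0$.*

*Proof.* The first assertions were proved in Section 3.3. For optimality it suffices to show that $\Xi\not\equiv0$.

(a) Exchanging the bodies replaces $\Xi$ by $-S_0^{-1}S_1\Xi$, since $S_0Q_t^{-1}S_1=S_1Q_t^{-1}S_0$. Affine equivariance now reduces the claim to Section 3.4.

(b) Suppose that $\Xi\equiv0$, and consider the symmetric tensor $E=H_0-\lambda H_1$ on the sphere. By (14), $|\nabla\lambda|\le C|E|$. It suffices to show that $E\equiv0$. Then $\lambda$ is constant and $h_0-\lambda h_1$ is linear, so the bodies are homothetic.

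The tensor $E$ is trace-free with respect to the metric $H_1$. For $d=2$ this already means $E=0$.

For $d=3$, both $H_i$ satisfy the Codazzi equations for the round metric, so $\nabla_iE_{jk}-\nabla_jE_{ik}=O(|E|)$. In local coordinates the same bound holds for ordinary derivatives. Take an isothermal coordinate $\zeta$ for $H_1$, so that $E_{22}=-E_{11}$, and put $\Phi=E_{11}-iE_{12}$. Then
$$2\bar\partial\Phi=(\partial_2E_{12}-\partial_1E_{22})+i(\partial_2E_{11}-\partial_1E_{12})=O(|\Phi|).$$
By the similarity principle [22], such a function is locally a holomorphic function times a nowhere vanishing continuous function. Hence the quadratic differential $\Phi\,d\zeta^2$ either vanishes identically or has only isolated zeros of positive order. The latter is impossible, because on the sphere the orders must sum to $-4$.

(c) The value $\Xi(n)$ is continuous in $(S_1,\Gamma_1)$ and affine in $\Gamma_1$. It is not constant in $\Gamma_1$: in linear coordinates diagonalizing both $S_0$ and $S_1$, adding $dy_1^{\otimes3}$ changes the first component of (9) by the integral of a function of strict sign. So if $\Xi(n)=0$, adding a small multiple of $y_1^3$, smoothly cut off, to $\varphi_1$ makes it nonzero. ∎

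Without smoothness, even continuity at the boundary can fail.

**Corollary 11.** *Let $K_0$ be the unit ball and $K_1$ any convex body. Then $T$ extends continuously to $K_0$ if and only if $K_1$ is strictly convex.*

*Proof.* By (1), every limit point of $T(x)$ as $x\to n\in\partial K_0$ lies in the face $\partial h_1(n)$ of $K_1$. If $K_1$ is strictly convex, these faces are points, and $T$ extends continuously. Conversely, a continuous extension gives a continuous selection of $\partial h_1$ on $\mathbb R^d\setminus\{0\}$. Then $h_1$ is differentiable there, which is equivalent to strict convexity. ∎

For polytopes the answer is determined by the *normal fan*, the collection of normal cones of the faces.

**Theorem 12.** *Let $K_0,K_1$ be polytopes. Then $T$ extends to a homeomorphism $K_0\to K_1$ if and only if they have the same normal fan. In that case its restriction to each face is the flow map onto the corresponding face. In particular, it preserves normalized volume on all faces simultaneously.*

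*Proof.* Define $v_t(z)$ on all of $K_t$ as the centroid of $P_t(z)$ in its affine hull. The lenses are cut out by half-spaces with fixed normals. By Lemma 14, $v$ is Lipschitz up to $\partial K_t$ for $t$ in compact subsets of $(0,1)$. The flow from time $\frac12$ therefore extends to continuous maps $K_{1/2}\to K_t$, whose trajectories are the unique solutions of the extended equation. Since $v$ is bounded, these maps converge uniformly as $t\to0$ and $t\to1$. The limits are continuous maps $\pi_i:K_{1/2}\to K_i$ with $T\circ\pi_0=\pi_1$ on the interior.

Suppose the fans agree. Each face of $K_t$ has the form $F_t=(1-t)F_0+tF_1$, where $F_0,F_1$ are corresponding faces, which are parallel and of equal dimension. For $z\in F_t$, the lens $P_t(z)$ is the lens of the pair $(F_0,F_1)$. Apply Proposition 6 to this pair, the case of vertices being trivial. It shows that $\pi_i$ maps the relative interior of $F_{1/2}$ bijectively onto that of $F_i$. So each $\pi_i$ is a continuous bijection of compact sets, and $\pi_1\circ\pi_0^{-1}$ is the required homeomorphism.

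Conversely, suppose $T$ extends to a homeomorphism. Let $a\in K_0$ and $b\in K_1$ be vertices whose normal cones have overlapping interiors. The lens at $z_t=(1-t)a+tb$ is $\{b-a\}$, so $z_t$ is a trajectory and $T(a)=b$. Since $T$ is a bijection, each maximal cone of either fan overlaps exactly one maximal cone of the other. The fans therefore coincide. ∎

## 5 Discussion

Between convex bodies, stochastic interpolation obeys a boundary condition that optimal transport does not: it must match outer normals. This explains the discontinuities in Section 4. For smooth bodies the boundary map is itself a diffeomorphism, and the loss of regularity comes from the shear just beneath it. No choice of $(\alpha_t,\beta_t)$ removes either effect.

One case of the rigidity problem remains open. For $d\ge4$, when neither body is an ellipsoid, we have shown that the exponent $2/(d+3)$ is optimal only generically. We do not know whether a non-homothetic smooth pair can have $\Xi\equiv0$. Some curvature assumption is needed for rigidity, since the flow map between two boxes with parallel sides is affine.

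It would also be useful to treat densities that vanish at a prescribed rate at the boundary. That rate changes the swelling of the boundary layer and should change the exponent. Such a result would indicate how a compactly supported base must be tapered to recover the regularity of a Gaussian base.

## References

1. M. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
2. H. Alencar, M. do Carmo, R. Tribuzy. A theorem of Hopf and the Cauchy–Riemann inequality. *Comm. Anal. Geom.*, 2007.
3. S. Alesker, S. Dar, V. Milman. A remarkable measure preserving diffeomorphism between two convex bodies in $\mathbb R^n$. *Geom. Dedicata*, 1999.
4. L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 1992; Part II, *Ann. of Math.*, 1996.
5. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
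6. T. Collins, B. Firester, F. Tong. Optimal regularity of optimal transport and degenerations of convex cones. arXiv:2609.37847.
7. M. Daniels. On the contractivity of stochastic interpolation flow. arXiv preprint, 2025.
8. K. Ecker, G. Huisken. Immersed hypersurfaces with constant Weingarten curvature. *Math. Ann.*, 1989.
9. J.-H. Eschenburg, R. Tribuzy. Branch points of conformal mappings of surfaces. *Math. Ann.*, 1988.
10. Y. Gao, J. Huang, Y. Jiao. Gaussian interpolation flows. *JMLR*, 2024.
11. H. Hopf. *Differential Geometry in the Large*. Springer, 1983.
12. A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
13. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
14. Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
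15. X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.
16. G. Mena, A. Kuchibhotla, L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193.
17. D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.
18. M. Schmuckenschläger. The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel J. Math.*, 1992.
19. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.
20. A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
21. J. Urbas. On the second boundary value problem for equations of Monge–Ampère type. *J. Reine Angew. Math.*, 1997.
22. I. Vekua. *Generalized Analytic Functions*. Pergamon, 1962.
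23. H. Whitney. Differentiable even functions. *Duke Math. J.*, 1943.
24. Y. Zhou, L. Zheng, Y. Chen, G. Li. Flow matching from non-Gaussian sources: a theory of efficient sampling. arXiv:2611.26407.

## A Additional Lemmas

**Lemma 13.** *Let $F(p,w)$ be locally Lipschitz and convex in $w\in\mathbb R^d$, and set $\Omega_p=\{w:F(p,w)\le0\}$. If $\Omega_{p_0}$ is bounded and $F(p_0,w_0)<0$ for some $w_0$, then the centroid of $\Omega_p$ is Lipschitz near $p_0$.*

*Proof.* For $p$ near $p_0$, the function $F(p,\cdot)$ is at most $-c$ on a fixed small ball about $w_0$ and positive on a fixed large sphere about $w_0$. So $\Omega_p$ lies between two fixed balls. By convexity,
$$(1-\eta)\Omega_p+\eta w_0\subset\Omega_p\cap\Omega_q\qquad\text{for }\eta=C|p-q|,$$
and the same holds with $p$ and $q$ exchanged. The symmetric difference of $\Omega_p$ and $\Omega_q$ thus has volume $O(|p-q|)$, which proves the claim. ∎

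Several constraints are handled by taking their maximum. The next lemma is an analogue for centroids of Hoffman's error bound [12].

**Lemma 14.** *Fix vectors $a_1,\dots,a_k$ that positively span $\mathbb R^d$, and let $P(b)=\{w:\langle a_j,w\rangle\le b_j\ \text{for all }j\}$. The centroid $m(b)$ of $P(b)$, taken in its affine hull, is Lipschitz on the convex set $\{b:P(b)\ne\emptyset\}$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Discard any zero vectors and normalize the others.

First consider the open convex set of $b$ for which $P=P(b)$ has interior. There $m$ is locally Lipschitz by Lemma 13. For almost every $b$, either $\partial_jm=0$, or the $j$th constraint defines a facet $F_j$ with centroid $m_j$ and
$$\partial_jm=\frac{|F_j|}{|P|}\,(m_j-m).$$
Let $\omega$ be the width of $P$ in direction $a_j$. Since $P$ contains a cone of height $\omega$ over $F_j$, we have $|F_j|/|P|\le d/\omega$.

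The point $m$ is an average of the centroids of the sections parallel to $F_j$. These sections are polytopes in dimension $d-1$ with fixed normals, and their right-hand sides differ from those of $F_j$ by $O(\omega)$. By induction, $|m_j-m|\le C\omega$. Hence $|\partial_jm|\le Cd$, and $m$ is Lipschitz on this open set.

It remains to show that $m(b+\eta\mathbf 1)\to m(b)$ as $\eta\downarrow0$ when $P(b)$ is lower-dimensional. Let $J$ index the constraints that are equalities throughout $P(b)$. Write $w=w_1+\eta w_2$, with $w_1$ in the affine hull of $P(b)$ and $w_2$ orthogonal to that hull.

The constraints in $J$ become $\langle a_j,w_2\rangle\le1$. They define a set $Z$ that is a neighborhood of zero and does not depend on $\eta$. It is bounded, since a recession direction would lead from a relative interior point of $P(b)$ to a point of $P(b)$ outside its affine hull. In the coordinates $(w_1,w_2)$, the sets $P(b+\eta\mathbf 1)$ are uniformly bounded, and their indicators converge almost everywhere to that of $P(b)\times Z$. Dominated convergence completes the proof. ∎
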